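# MINIMAX MULTIPLE SHRINKAGE WITH GUARANTEED RISK REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-variate normal mean with identity covariance is to be estimated under squared error loss. George's multiple shrinkage theorem combines estimators with superharmonic marginals, and guarantees only that the result is minimax. We combine $K$ arbitrary minimax estimators into an admissible, exactly minimax estimator whose risk is everywhere within $\sqrt{p/\pi}\log K+4\sqrt p$ of the best. The leading constant is optimal when $\log p\ll\log K\ll\sqrt p$. For $\sqrt p\ll\log K\le(p/2)\log2$, that bound is empty, and we determine instead the exponent of the risk reduction that a minimax combination can retain. This exponent is exact in the limit where the best component has negligible risk relative to $p$. For Stein estimators shrinking towards finitely many subspaces of arbitrary codimensions at least three, a closed form minimax combination has additive and multiplicative guarantees free of $p$.

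*Key words and phrases.* Admissibility, Fisher information, heat flow, minimaxity, oracle inequality, Stein estimator.

## 1. Introduction

Let $Y=\theta+Z$, where $Z\sim N_p(0,I)$ and $p\ge3$. The risk and the risk reduction of an estimator $\delta$ are

$$R(\theta,\delta)=E_\theta\|\delta(Y)-\theta\|^2,\qquad G(\theta,\delta)=p-R(\theta,\delta).\tag{1.1}$$

Thus $\delta$ is minimax if and only if $G(\theta,\delta)\ge0$ for every $\theta$.

A minimax estimator offers substantial reduction only in part of the parameter space, so it is natural to combine several. George (1986) considered estimators $\delta_k=Y+\nabla\log m_k(Y)$ satisfying the regularity conditions of Stein (1981). His main result, Corollary 2, is that

$$Y+\nabla\log\sum_k w_km_k(Y)\tag{1.2}$$

is minimax whenever the $m_k$ are superharmonic and the weights $w_k$ are positive. Risk estimates and simulations suggested that (1.2) also imitates the best $\delta_k$, but no such guarantee was proved. Example 1 below shows that none holds in general.

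Later work has followed two lines. The first preserves minimaxity. Most recently, Bhagwat, Strawderman and George (2026) obtained proper Bayes minimax versions of (1.2) from suitably flat, square-root superharmonic, spherically symmetric marginals. The second line bounds the excess risk over the best component. It includes Leung and Barron (2006) for projections, Leung (2004) for shrinkage estimators, Dalalyan and Salmon (2012) and Bellec (2018) for affine estimators, and Bellec and Zhang (2021) for Lipschitz estimators. These bounds require structure in the components, and their positive remainders do not yield exact minimaxity.

In this paper both properties are obtained together, assuming only that the components are minimax. Given minimax $\delta_1,\delta_2,\dots$ and positive weights summing to one, we construct an admissible $\delta_*$ with

$$R(\theta,\delta_*)\le\min\Big\{p,\ \inf_k\big[R(\theta,\delta_k)+\sqrt{p/\pi}\,\log(1/w_k)+4\sqrt p\,\big]\Big\}\quad\text{for all }\theta.\tag{1.3}$$

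The main difficulty is that the first entry of the minimum carries no remainder.

With $K$ equal weights, (1.3) gives nothing beyond minimaxity once $\log K\ge\sqrt{\pi p}$. Simple averaging still retains the fraction $1/K$ of the best reduction, but much more is possible. Put

$$\mathcal E(L)=L-\frac p2\big(1-e^{-2L/p}\big),\tag{1.4}$$

which is asymptotic to $L^2/p$ when $L=o(p)$. Fix $\eta\in(0,1/2]$, and suppose $\sqrt p\ll L=\log K\le(p/2)\log2$. We show that a minimax estimator can reduce the risk by

$$p\exp\{-(1+o(1))\,\mathcal E(L)/(1-\eta)^2\}\tag{1.5}$$

wherever some component has risk at most $\eta p$. No exponent asymptotically smaller than $\mathcal E(L)$ can be guaranteed, even under George's hypotheses. In particular, for $L=o(p)$ the fraction $1/K$ improves to $K^{-o(1)}$.

In Section 2 the additive and multiplicative guarantees are proved. The estimators there are limits of solutions of finite concave programs, and are not in closed form. In Section 3 a closed form with stronger guarantees is given for Stein estimators. In Section 4 the limits of multiple shrinkage are established.

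## 2. Combining arbitrary minimax estimators

The following notation is required. Let $\phi$ be the $N_p(0,I)$ density, $\Delta$ the Laplacian, and $\chi^2=\|Z\|^2$. Let $\mathcal M$ consist of the finite nonnegative combinations of $N_p(v,\sigma^2I)$ densities with $\sigma^2\ge1$. Each $f\in\mathcal M$ is the marginal $\mu*\phi$ of a finite measure $\mu$. For $f\ne0$, the function $\log f$ and its derivatives grow at most polynomially, which justifies the integrations by parts below. Define

$$J(f)=\int\frac{\|\nabla f\|^2}{f}=-\int\Delta f\,\log f,\qquad H(f)=\int\frac{(\Delta f)^2}{f},$$

with $J(0)=0$. Differentiating $\mu*\phi$ gives the posterior identities

$$\nabla\log f=-E(Z\mid y),\quad \operatorname{Hess}\log f=\operatorname{Cov}(Z\mid y)-I,\quad \Delta f/f=E(\chi^2-p\mid y).\tag{2.1}$$

The first yields the identity of Brown (1971), valid for any finite $\mu$:

$$\max_\delta\int G(\theta,\delta)\,\mu(d\theta)=J(\mu*\phi).\tag{2.2}$$

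The maximum is attained by the Bayes rule $Y+\nabla\log f(Y)$.

By Stirling's bound, $E(\chi^2-p)_+=2(p/2e)^{p/2}/\Gamma(p/2)\le\sqrt{p/\pi}$. The last identity in (2.1) therefore gives

$$H(f)\le2p\int f,\qquad \int\psi\,\Delta f\le b\sqrt{p/\pi}\int f,\tag{2.3}$$

whenever $\psi$ takes values in an interval of length $b$.

### 2.1. Constructing the combined estimator

We first convert a desired risk reduction $\gamma(\theta)$ into an estimator. The duality involved is that of restricted Bayes theory; see Hodges and Lehmann (1952), Bickel (1983) and Kempthorne (1988).

Let $\theta_1=0,\theta_2,\dots$ be dense in $R^p$. For $a\in[0,\infty)^n$, put

$$m_a=\phi+\sum_{i\le n}a_i\phi(\cdot-\theta_i),\qquad\delta_a=Y+\nabla\log m_a(Y).$$

Let $\delta^{(n)}$ be the rule $\delta_a$ for an $a$ maximizing the concave function

$$\sum_{i\le n}a_i\{\gamma(\theta_i)-1/n\}-J(m_a).\tag{2.4}$$

**LEMMA 1.** *Suppose $\gamma:R^p\to[0,p]$ is lower semicontinuous, and $\int\gamma\,d\mu\le J(\mu*\phi)$ for every finitely supported measure $\mu$. Then $\delta^{(n)}$ exists and converges in $L^2(\phi)$ to an admissible $\delta_*$ with $G(\theta,\delta_*)\ge\gamma(\theta)$ for all $\theta$.*

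**PROOF.** The rule $\delta_a$ takes values in the convex hull of $\theta_1,\dots,\theta_n$. Hence $G(\theta_i,\delta_a)$, and by (2.2) also $J(m_a)$, are continuous in $a$. By hypothesis (2.4) is at most $-\sum a_i/n$, so a maximizer $a$ exists.

Let $a'\in[0,\infty)^n$ be obtained by adding $\epsilon$ to $a_i$. Maximality and (2.2) give

$$\epsilon\{\gamma(\theta_i)-1/n\}\le J(m_{a'})-J(m_a)\le\epsilon\,G(\theta_i,\delta_{a'}).$$

Letting $\epsilon\to0$ shows that $G(\theta_i,\delta^{(n)})\ge\gamma(\theta_i)-1/n$, with equality if $a_i>0$. Let $\mathcal C$ be the convex set of estimators with $G\ge\gamma$ everywhere. Since $\delta^{(n)}$ is Bayes for the prior underlying $m_a$, these equalities imply

$$R(0,\delta^{(n)})\le R(0,\delta)\quad\text{for all }\delta\in\mathcal C.\tag{2.5}$$

Now $R(0,\cdot)$ is the squared norm of $L^2(\phi)$, and $R(0,\delta^{(n)})\le p+1$. Let $\delta_*$ be a weak limit point. Each $R(\theta,\cdot)$ is convex and, by Fatou's lemma, lower semicontinuous, so it is weakly lower semicontinuous. Thus $G(\theta_i,\delta_*)\ge\gamma(\theta_i)$ for all $i$. Fatou's lemma and the semicontinuity of $\gamma$ extend this to every $\theta$.

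By (2.5), $\delta_*$ is the unique element of least norm in $\mathcal C$, and the whole sequence converges to it in norm. An estimator dominating $\delta_*$ would lie in $\mathcal C$ and have no larger norm, which is impossible. □

Every admissible rule is generalized Bayes (Brown, 1971), so $\delta_*$ again has the form $Y+\nabla\log m_*(Y)$.

For the rest of this section, $\delta_1,\delta_2,\dots$ is a finite or countable family of minimax estimators, with positive weights $w_k$ summing to one. The functions $G_k=G(\cdot,\delta_k)$ are continuous, because the risks are finite. We apply Lemma 1 to

$$\gamma=\max\Big\{0,\ \sup_k\beta(G_k-c_k)\Big\},\qquad 0<\beta\le1,\quad c_k\ge0.$$

Assign each support point of $\mu$ to one of the terms in this maximum. It then suffices to prove

$$\beta\sum_{k\ge1}\int(G_k-c_k)\,d\mu_k\le J(f),\qquad f_k=\mu_k*\phi,\quad f=\sum_{k\ge0}f_k,\tag{2.6}$$

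for finitely supported $\mu_0,\mu_1,\dots$, only finitely many of which are nonzero. Minimaxity of the components enters through

$$\int G_k\,d\mu_k\le J(f_k+g)\quad\text{for every }g\in\mathcal M,\tag{2.7}$$

which follows from (2.2) and $G_k\ge0$.

### 2.2. An additive guarantee

The mass of $\mu_0$ in (2.6) can be arbitrarily large, and exact minimaxity requires that nothing be charged to it. The next lemma achieves this by smoothing $f_0$. The Fisher information lost in smoothing pays for the error terms involving $f_0$. The differentiation of $J$ along the heat flow is classical (McKean, 1966), and (2.11) below is a Harnack inequality of the kind due to Li and Yau (1986).

**LEMMA 2.** *Let $p\ge16$ and $f_0,\dots,f_K\in\mathcal M$. Suppose $f_1,\dots,f_K$ are nonzero, and their sum $f_+$ has integral one. For positive $w_1,\dots,w_K$ summing to one, there is a $g\in\mathcal M$ such that*

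$$\sum_{k=1}^KJ(f_k+w_kg)\le J(f_0+f_+)+\sum_{k=1}^K\int W_k\,\Delta f_k+2.8\sqrt p,\qquad W_k=\log\frac{f_++g}{f_k/w_k+g}.\tag{2.8}$$

**PROOF.** If $f_0=0$, take $g=0$. Then (2.8) without its last term is an identity. Otherwise let $u_t$ be the convolution of $f_0$ with $N_p(0,tI)$, and set

$$\tau=p^{-1/2},\qquad g=\frac{u_\tau}{1+\tau},\qquad x^2=\frac1\tau\int_0^\tau H(u_t)\,dt.$$

Write $\ell=\log u_t$. Rescaling (2.1) gives $\operatorname{Hess}\ell\ge-I/(1+t)$. Since $\partial_tu_t=\Delta u_t/2$,

$$\begin{aligned}\frac d{dt}J(u_t)&=\frac12\int\Big(\|\nabla\ell\|^2-\frac{2\Delta u_t}{u_t}\Big)\Delta u_t\\&=-H(u_t)-\int u_t\,\nabla\ell'(\operatorname{Hess}\ell)\nabla\ell\ \le\ -H(u_t)+\frac{J(u_t)}{1+t}.\end{aligned}$$

Thus $J(u_t)/(1+t)$ has derivative at most $-H(u_t)/(1+t)$. By the Cauchy–Schwarz inequality, convolution cannot increase $H$. Also $\|\partial_t\sqrt{u_t}\|_2=\sqrt{H(u_t)}/4$. These three facts give

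$$J(g)-J(f_0)\le-\frac{\tau x^2}{1+\tau},\qquad H(g)\le x^2,\qquad\big\|\sqrt{u_\tau}-\sqrt{f_0}\big\|_2\le\frac{\tau x}4.\tag{2.9}$$

Expanding each $J$ as $-\int\Delta f\log f$, we find

$$\sum_kJ(f_k+w_kg)-J(f_0+f_+)-\sum_k\int W_k\,\Delta f_k=J(g)-J(f_0)+T_1+T_2+T_3,$$

where

$$T_1=\int\Delta f_+\log\frac{f_++f_0}{f_++g},\qquad T_2=-\int\Delta g\sum_kw_k\log\Big(1+\frac{f_k}{w_kg}\Big),$$

$$T_3=\int\Delta f_0\log\Big(1+\frac{f_+}{f_0}\Big).$$

The derivative of $z\mapsto\log(a+z^2)$ is at most $a^{-1/2}$ in absolute value. Hence

$$\Big|\log\frac{a+b}{a+c}\Big|\le\frac{|\sqrt b-\sqrt c|}{\sqrt a},\qquad\text{and in particular}\quad\log(1+z)\le\sqrt z.\tag{2.10}$$

To bound $T_1$, split the logarithm at $f_++u_\tau$. Apply Cauchy–Schwarz, (2.3), (2.9) and (2.10) to the first part. The second part lies in $[0,\tau]$, so (2.3) applies directly. This gives

$$T_1\le\sqrt{2p}\,\tau x/4+\tau\sqrt{p/\pi}.$$

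The sum in $T_2$ lies between $0$ and $\log(1+f_+/g)\le\sqrt{f_+/g}$. Therefore $T_2\le\sqrt{H(g)}\le x$.

For $T_3$, take posterior expectations under the prior underlying $f_0$. We have

$$u_\tau/f_0=E\big[(1+\tau)^{-p/2}\exp\{\tau\chi^2/(2(1+\tau))\}\ \big|\ y\big].$$

Jensen's inequality, (2.1) and $(1+\tau)\log(1+\tau)\le\tau+\tau^2/2$ imply

$$\frac{\Delta f_0}{f_0}\le\frac{p\tau}2+\frac{2(1+\tau)}\tau\log\frac{u_\tau}{f_0}\le\frac{p\tau}2+\frac{4(1+\tau)}\tau\,\frac{\sqrt{u_\tau}-\sqrt{f_0}}{\sqrt{f_0}}.\tag{2.11}$$

The nonnegative function $\psi=\log(1+f_+/f_0)$ satisfies $\int f_0\psi\le1$ and $\int f_0\psi^2\le1$. Thus (2.9) and (2.11) give $T_3\le p\tau/2+(1+\tau)x$.

Since $\tau\le1/4$, the total is at most

$$-0.8\,x^2/\sqrt p+2.61\,x+0.65\sqrt p\le2.8\sqrt p.\qquad\square$$

**THEOREM 1.** *For any finite or countable family of minimax estimators $\delta_k$, and positive weights $w_k$ summing to one, there is an admissible minimax $\delta_*$ such that, for all $\theta$ and $k$,*

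$$G(\theta,\delta_*)\ge G(\theta,\delta_k)-\sqrt{p/\pi}\,\log(1/w_k)-4\sqrt p.$$

**PROOF.** We verify (2.6) with $\beta=1$ and $c_k=\sqrt{p/\pi}\log(1/w_k)+4\sqrt p$. If $p\le16$, or if $\mu_k=0$ for all $k\ge1$, its left side is nonpositive.

Otherwise discard the indices $k\ge1$ with $\mu_k=0$ and renormalize the weights, which only lowers the $c_k$. By homogeneity assume $\int f_+=1$. Then (2.7) and Lemma 2 give

$$\sum_{k\ge1}\int G_k\,d\mu_k\le J(f)+\sum_{k\ge1}\int W_k\,\Delta f_k+2.8\sqrt p.$$

Since $f_k\le f_+$, we have $\log w_k\le\min(W_k,0)\le0$. By (2.3),

$$\int\min(W_k,0)\,\Delta f_k\le\sqrt{p/\pi}\,\log(1/w_k)\int f_k.$$

The positive part satisfies $W_k^+\le\log_+(w_kf_+/f_k)$. Since $\log_+^2z\le4e^{-2}z$, it follows that $\sum_k\int f_k(W_k^+)^2\le4e^{-2}$. Cauchy–Schwarz and (2.3) then yield

$$\sum_k\int W_k^+\,\Delta f_k\le2e^{-1}\sqrt{2p}<1.1\sqrt p.$$

This proves (2.6). □

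The theorem guarantees a positive reduction only where some $G_k$ exceeds $c_k$. In particular, it asserts only admissibility and minimaxity when $p\le16$.

### 2.3. A multiplicative guarantee

When there are too many components for Theorem 1, some reduction can still be obtained from samples in which the noise is unusually small. The proof uses a change of variance, as in the large deviation analysis of the Gaussian channel (Shannon, 1959).

**THEOREM 2.** *Let $\delta_k$ and $w_k$ be as in Theorem 1. For $\tau,\epsilon\in(0,1)$, put*

$$\alpha=(1-\tau)^p\exp\Big\{p(\tau-\tau^2/2)-\tau\sqrt{8p\log(1/\epsilon)}\Big\}.$$

*There is an admissible minimax $\delta_*$ such that, for all $\theta$ and $k$,*

$$G(\theta,\delta_*)\ge\epsilon\alpha\Big\{G(\theta,\delta_k)-2\epsilon p-\frac{p\tau}2-\frac1\tau\log\Big(1+\frac\alpha{w_k}\Big)\Big\}.\tag{2.12}$$

**PROOF.** Note that $\alpha\le1$. We verify (2.6) with $\beta=\epsilon\alpha$. Let $F_k=\alpha f_k+w_kf$ and $\ell_k=\log F_k$. By (2.7), $\alpha\int G_k\,d\mu_k\le J(F_k)$. Moreover,

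$$J(F_k)=\alpha\int E\{-Z'\nabla\ell_k(\theta+Z)\}\,\mu_k(d\theta)+w_k\int\nabla f'\,\nabla\ell_k.\tag{2.13}$$

The last term is at most $w_kJ(f)/(2\epsilon)+(\epsilon/2)\int w_kf\|\nabla\ell_k\|^2$.

Let $A$ be the event $\chi^2\ge p-\sqrt{8p\log(1/\epsilon)}$. The bound $P(\chi^2\le p-2\sqrt{px})\le e^{-x}$ of Laurent and Massart (2000, Lemma 1) gives $P(A^c)\le\epsilon^2$. Since $\chi^2\le p$ on $A^c$,

$$E\{-Z'\nabla\ell_k(Y);A^c\}\le\epsilon p/2+(\epsilon/2)E_\theta\|\nabla\ell_k(Y)\|^2.$$

The two terms involving $\|\nabla\ell_k\|^2$ together contribute $(\epsilon/2)J(F_k)$ to (2.13).

By (2.1), $\ell_k+\|y\|^2/2$ is convex. Also $w_k\le F_k/f\le w_k+\alpha$. Therefore

$$\begin{aligned}-Z'\nabla\ell_k(Y)&\le\frac{\tau\chi^2}2+\frac{\ell_k(Y-\tau Z)-\ell_k(Y)}\tau\\&\le\frac{\tau\chi^2}2+\frac1\tau\log\Big(1+\frac\alpha{w_k}\Big)-\frac1\tau\int_0^\tau Z'\nabla\log f(Y-sZ)\,ds\\&\le\frac{(\tau+\epsilon)\chi^2}2+\frac1\tau\log\Big(1+\frac\alpha{w_k}\Big)+\frac1{2\epsilon\tau}\int_0^\tau\|\nabla\log f(Y-sZ)\|^2\,ds.\end{aligned}$$

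The density ratio of $N_p(0,(1-s)^2I)$ to $N_p(0,I)$, evaluated at $(1-s)Z$, is

$$(1-s)^{-p}\exp\{-(s-s^2/2)\chi^2\}.$$

The function $-\log(1-s)-s+s^2/2$ is increasing, so on $A$ this ratio is at most $1/\alpha$ for $0\le s\le\tau$. Consequently,

$$\alpha\int E\{\|\nabla\log f(Y-sZ)\|^2;A\}\,\mu_k(d\theta)\le\int f_k\|\nabla\log f\|^2.$$

The right sides sum to at most $J(f)$. Summing (2.13) over the $k\ge1$ with $\mu_k\ne0$ now gives

$$\Big(1-\frac\epsilon2\Big)\sum_kJ(F_k)\le\frac{J(f)}\epsilon+\alpha\sum_k\Big\{\epsilon p+\frac{p\tau}2+\frac1\tau\log\Big(1+\frac\alpha{w_k}\Big)\Big\}\int f_k.$$

Since $(1-\epsilon/2)G_k\ge G_k-\epsilon p$, (2.6) follows. □

## 3. A closed form for Stein estimators

Stronger guarantees are available for George's principal example. Let $V_1,\dots,V_K$ be affine subspaces of codimensions $q_k\ge3$, with projections $P_k$. Write

$$a_k=q_k-2,\qquad s_k=\|Y-P_kY\|^2,\qquad b_k=1\wedge(a_k/s_k),\qquad g_k=-b_k(Y-P_kY).$$

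The positive-part Stein estimators are $\delta_k^S=Y+g_k$.

For Lipschitz $g$, Stein's (1981) identity states that $G(\theta,Y+g)=E_\theta D$, where $D=-2\operatorname{div}g-\|g\|^2$. For $\delta_k^S$, this unbiased estimate is

$$D_k=U_k+4\cdot1\{s_k<a_k\},\qquad U_k=\begin{cases}a_k^2/s_k,&s_k\ge a_k,\\2a_k-s_k,&s_k<a_k;\end{cases}\tag{3.1}$$

see George (1986, (3.9)).

### 3.1. Construction of the estimator

For unequal $q_k$, George calibrated the weights in (1.2) heuristically. We instead compare the components on the common scale $U_k$. With $a=\min_ka_k$, define the increasing concave function

$$\psi(u)=\begin{cases}u/4,&u\ge a,\\(a/4)\{1+\log(u/a)\},&0<u<a,\end{cases}$$

and set

$$\delta_*^S=\sum_k\rho_k\delta_k^S,\qquad\rho_k=\frac{w_ke^{\psi(U_k)}}{\sum_lw_le^{\psi(U_l)}}.\tag{3.2}$$

For large $U_k$, these are exponential weights of the kind used by Leung and Barron (2006). For equal $q_k$, they are George's weights with each marginal replaced by its square root.

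### 3.2. The risk of the estimator

Additive bounds for mixtures of shrinkage estimators go back to Leung (2004), and the entropy step below follows Leung and Barron. The contribution here is the multiplicative bound for unequal dimensions, which gives exact minimaxity together with the additive bound.

**THEOREM 3.** *For positive $w_1,\dots,w_K$ summing to one, put $d_k=4\log(1/w_k)+17/4$. The estimator (3.2) is minimax, and for all $\theta$ and $k$,*

$$G(\theta,\delta_*^S)\ge\max\big\{G(\theta,\delta_k^S)-d_k,\ \ e^{-d_k/a}\,G(\theta,\delta_k^S)\big\}.$$

**PROOF.** We have $\nabla U_k=2b_kg_k$. Hence $\nabla\psi(U_k)=\lambda_kg_k/2$, where $\lambda_k=\max(b_k,a/a_k)\in(0,1]$. The $g_k$ and $\rho_k$ are bounded and Lipschitz, so Stein's identity applies. With moments taken under the weights $\rho_k$, it gives

$$D_*=\sum_k\rho_kD_k+\operatorname{Var}(g)-\operatorname{Cov}(g,\lambda g),$$

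where vector variances and covariances denote traces.

For each pair of indices,

$$(g_k-g_l)'(\lambda_kg_k-\lambda_lg_l)=\frac{\lambda_k+\lambda_l}2\|g_k-g_l\|^2+\frac{\lambda_k-\lambda_l}2\big(\|g_k\|^2-\|g_l\|^2\big).$$

Always $\|g_k\|^2\le U_k$, with equality when $\lambda_k<1$. The last term is therefore at most $(\lambda_k-\lambda_l)(U_k-U_l)/2$. Summing with weights $\rho_k\rho_l/2$ yields

$$D_*\ge\sum_k\rho_kU_k-\tfrac12\operatorname{Cov}(\lambda,U)=\sum_k\tilde\rho_kU_k=:\tilde U,\qquad\tilde\rho_k=\rho_k\{1-(\lambda_k-\bar\lambda)/2\},$$

where $\bar\lambda=\sum_k\rho_k\lambda_k$. The $\tilde\rho_k$ are positive and sum to one. Furthermore,

$$\sum_k\tilde\rho_k\log(\tilde\rho_k/\rho_k)\le\operatorname{Var}(\lambda)/4\le1/16.$$

By the concavity of $\psi$ and the nonnegativity of $\sum_l\tilde\rho_l\log(\tilde\rho_l/w_l)$,

$$\psi(\tilde U)\ge\log\sum_lw_le^{\psi(U_l)}+\sum_l\tilde\rho_l\log\frac{\rho_l}{w_l}\ge\psi(U_k)+\log w_k-\frac1{16}.$$

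Since $4\psi'(u)=\max(1,a/u)$, it follows that

$$\tilde U\ge U_k-(d_k-4),\qquad\tilde U\ge e^{-(d_k-4)/a}U_k.$$

Finally, (3.1) gives $D_k\le U_k+4$ and $D_k\le e^{4/a}U_k$. Taking expectations completes the proof. □

## 4. The limits of multiple shrinkage

The Stein estimator with target $0$ is $Y+\nabla\log m^S(Y)$, where

$$m^S(y)=\begin{cases}e^{-\|y\|^2/2},&\|y\|^2<p-2,\\\{(p-2)/(e\|y\|^2)\}^{(p-2)/2},&\|y\|^2\ge p-2.\end{cases}\tag{4.1}$$

This function is superharmonic (George, 1986, (3.8)) and radially decreasing, and $\|\nabla\log m^S\|\le\sqrt p$. The first expression in (4.1) bounds it below everywhere, and the second bounds it above.

In this section, a *multiple shrinkage Stein estimator* is $Y+\nabla\log m(Y)$, where $m$ is a finite sum of translates of $m^S$. By Stein's identity and superharmonicity, its risk reduction is at least $E_\theta\|\nabla\log m\|^2$.

**EXAMPLE 1.** *Fixed weights can lose nearly all the reduction.* Choose points $v_j$ on a ray with $\|v_j\|=8^j$, and take

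$$m_1\equiv1,\qquad m_2=\sum_{j\ge1}2^{-j}m^S(\cdot-v_j).$$

Both satisfy George's hypotheses. For fixed $z$, we have $2^jm_2(v_j+z)=m^S(z)+O(4^{-j})$, and likewise for the gradient. By dominated convergence, $R(v_j,\delta_2)$ tends to the risk of the positive-part estimator at its target, which is at most $2$. But $m_2(v_j+z)\to0$, so the risk of (1.2) at $v_j$ tends to $p$. The maximum excess risk of (1.2) is therefore at least $p-2$ for every choice of positive weights.

### 4.1. A construction with many targets

To limit what any minimax combination can do, we choose targets at random. This adapts the random coding of Shannon (1959) and the covering argument of Wyner (1975). Below, $C$ denotes absolute constants.

**LEMMA 3.** *Let $r\ge2p^2$, $u,s>0$ and $0\le t\le1/2$. There are random multiple shrinkage Stein estimators $\delta_1,\dots,\delta_K$, with targets $v_{kj}$, $j\le n$, and a random variable $\bar J\ge0$, with the following properties. The average reduction of every minimax estimator over the targets is at most $\bar J$. If $\bar G$ is the average of $G(v_{kj},\delta_k)$, then*

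$$E\bar G\ge pP(\chi^2\le u)-C\sqrt p,\tag{4.2}$$

$$E\bar J\le pP(\chi^2<s)+\frac{Cp^4}{r^2}+\frac{Cp^2r^2}K\,e^{(u-s)/2}\,e^{ts}(1+2t)^{-p/2}.\tag{4.3}$$

**PROOF.** Let $\omega$ be the volume of the ball $B_r$ of radius $r$. Put $c=2p/r\le1/p$ and $b(v)=\exp\{-c(\|v\|-r)_+\}$. Polar integration gives $\omega\le\int b^2\le\int b\le2\omega$.

Define the densities $\mu=b^2/\int b^2$ and $\nu=b/\int b$. Draw $N=nK$ independent targets from $\mu$, where

$$n=\big\lceil\omega(2\pi)^{-p/2}e^{-u/2}/(pr^2)\big\rceil,$$

and let $\delta_k$ have marginal $m_k=\sum_jm^S(\cdot-v_{kj})$.

To prove (4.2), take $Y=v_{11}+Z$. Since $\mu\le1/\omega$ and $m^S$ is radially decreasing,

$$\int m^S(Y-v)\mu(v)\,dv\le\frac1\omega\int_{B_r}m^S\le\frac{(2\pi)^{p/2}r^2}{2\omega}.$$

The last step uses the upper bound from (4.1) and $\Gamma(x+1)\ge(x/e)^x$. Thus the weight $\rho=m^S(Z)/m_1(Y)$ satisfies $E(1-\rho\mid Z)\le1/(2p)$ when $\chi^2\le u$.

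The vector $\nabla\log m_1$ is a convex combination of vectors of length at most $\sqrt p$. Hence

$$\|\nabla\log m_1(Y)\|^2\ge\|\nabla\log m^S(Z)\|^2-4p(1-\rho)\ge p-4-|\chi^2-p|-4p(1-\rho).$$

Taking expectations over $\{\chi^2\le u\}$ proves (4.2), by symmetry among the targets.

For (4.3), index all the targets by $i$, and write $z_i=y-v_i$, $f=N^{-1}\sum_i\phi(z_i)$ and $h=\nu*\phi$. By (2.2) and nonnegativity of the reduction, we may take $\bar J=J(f+h)$.

Split $-\nabla f=N^{-1}\sum_iz_i\phi(z_i)$ as $A_<+A_\ge$, according to whether $\|z_i\|^2<s$. Since $\log\nu$ is $c$-Lipschitz, $\|\nabla h\|\le ch$ and $h\ge e^{-c\sqrt p}\nu\ge\nu/2$. Cauchy–Schwarz gives

$$\bar J\le\int\frac{\|A_<\|^2}f+\int\frac{\|A_\ge-\nabla h\|^2}h\le E(\chi^2;\chi^2<s)+2c^2+4\int\frac{\|A_\ge\|^2}\nu.$$

The first term is at most $pP(\chi^2<s)$.

We have $|\mu(y-z)-\mu(y)|\le\mu(y)(e^{2c\|z\|}-1)$ and $E(\chi^2e^{2c\|Z\|})\le Cp$. By symmetry in $z$, these give $\|EA_\ge(y)\|\le Ccp\,\mu(y)$. By independence,

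$$E\|A_\ge(y)\|^2\le Cc^2p^2\mu(y)^2+\frac{\mu(y)}NE\{\chi^2e^{2c\|Z\|}\phi(Z);\chi^2\ge s\}.$$

Here $\int\mu^2/\nu\le2$, $\int\mu/\nu\le4\omega$, and $\omega\phi(Z)/N\le pr^2K^{-1}e^{(u-\chi^2)/2}$.

Finally, $e^{-\chi^2/2}\le e^{-s/2}e^{t(s-\chi^2)}$ on $\{\chi^2\ge s\}$. A change of variance gives

$$E(\chi^2e^{2c\|Z\|}e^{-t\chi^2})\le Cp(1+2t)^{-p/2}.$$

Combining these bounds proves (4.3). □

### 4.2. Sharpness of the guarantees

Let $\kappa(p,K,\eta)$ be the supremum of the numbers $\kappa\in[0,1]$ with the following property. For any $K$ minimax estimators, some minimax $\delta$ satisfies $G(\theta,\delta)\ge\kappa p$ whenever $\min_kR(\theta,\delta_k)\le\eta p$. Averaging gives $\kappa(p,K,\eta)\ge(1-\eta)/K$.

**THEOREM 4.** *Let $p\to\infty$ and $L=\log K$.*

*(i) Suppose $L/\log p\to\infty$ and $L/\sqrt p\to0$. There are $K$ multiple shrinkage Stein estimators such that every minimax $\delta$ satisfies*

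$$\sup_\theta\big\{R(\theta,\delta)-\min_kR(\theta,\delta_k)\big\}\ge(1-o(1))\sqrt{p/\pi}\,L.$$

*(ii) Fix $\eta\in(0,1/2]$. Suppose $L/\sqrt p\to\infty$ and $L\le(p/2)\log2$. With $\mathcal E$ as in (1.4),*

$$1-o(1)\le\frac{-\log\kappa(p,K,\eta)}{\mathcal E(L)}\le\frac{1+o(1)}{(1-\eta)^2}.\tag{4.4}$$

*The left inequality remains true when the components are restricted to multiple shrinkage Stein estimators.*

**PROOF.** (i) Apply Lemma 3 with $r=2p^2$, $u=p+L$, $s=p-L+12\log p$ and $t=0$. Some choice of targets has

$$\bar G-\bar J\ge pP(s\le\chi^2\le u)-C\sqrt p.$$

The interval $[s,u]$ has length $(2+o(1))L$. By Stirling's formula, the density of $\chi^2$ on it is uniformly $(1+o(1))/\sqrt{4\pi p}$. Averaging over the targets proves (i).

(ii) The derivative $\mathcal E'$ is concave and vanishes at zero, so $\mathcal E(L)/L^2$ is nonincreasing. In the stated range, $\mathcal E(L)$ is of order $L^2/p$ and tends to infinity.

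For the right inequality, fix $0<\epsilon\le0.01$. Apply Theorem 2 with equal weights and

$$\tau=1-e^{-x},\qquad px=\frac{L+\log2}{1-\eta-3\epsilon}.$$

Then

$$-\log\alpha=\mathcal E(px)+\tau\sqrt{8p\log(1/\epsilon)}\le\frac{(1+o(1))\,\mathcal E(L)}{(1-\eta-3\epsilon)^2}.$$

Put $B=p\tau(1-\tau/2-\eta-3\epsilon)$. For large $p$ we have $\tau\le x\le3/4$, so $B\to\infty$. Moreover,

$$\log(\alpha K)\le L-px+p(\tau-\tau^2/2)\le B-\log2.$$

Thus $\log(1+\alpha K)\le B$ eventually. Wherever $G_k\ge(1-\eta)p$, the braces in (2.12) are then at least $\epsilon p$. Hence $\kappa\ge\epsilon^2\alpha$. Letting $p\to\infty$ and then $\epsilon\to0$ proves the right inequality.

For the left inequality, put

$$d=(L\sqrt p)^{1/2},\qquad L'=L-d/2-5\log p=(1-o(1))L.$$

Apply Lemma 3 with

$$u=p+d,\qquad s=pe^{-2L'/p},\qquad t=(p/s-1)/2,\qquad r^2=4p^4e^{\mathcal E(L')}.$$

The restriction $L\le(p/2)\log2$ ensures $t\le1/2$. Chernoff's inequality gives

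$$P(\chi^2<s)\le e^{ts}(1+2t)^{-p/2}=e^{-\mathcal E(L')}.$$

Since $\mathcal E(L')+(p-s)/2=L'$, (4.3) yields $E\bar J\le Cpe^{-\mathcal E(L')}$. Since $d/\sqrt p\to\infty$, (4.2) yields $E(p-\bar G)=o(p)$.

By Markov's inequality, for large $p$ some choice of targets has both $\bar J\le3E\bar J$ and $p-\bar G\le\eta p/2$. At least half of these targets have component risk at most $\eta p$. Every minimax estimator has reduction at most $2\bar J$ at one of them. Therefore $\kappa\le Ce^{-\mathcal E(L')}$. As $\mathcal E(L')\ge(L'/L)^2\mathcal E(L)$, this completes the proof. □

Part (i) shows that the constant $1/\sqrt\pi$ in Theorem 1 cannot be lowered, even for superharmonic marginals. The two sides of (4.4) agree as $\eta\to0$. We have not determined the exact exponent for fixed $\eta>0$ or for $\log K>(p/2)\log2$, nor the best additive constant for fixed $K$.
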